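# The best leading constant in model selection for regression on a random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is to be estimated in $\mathbb L^2(\nu)$ from a random design whose distribution is only known to have a density between $h_0$ and $h_1$ with respect to $\nu$. We determine the smallest factor by which the approximation error can be multiplied in an oracle inequality. It is $(h_0+h_1)^2/(4h_0h_1)$ for arbitrary estimators, $(h_0+h_1)/(2h_0)$ for estimators with values in one of the models, and $h_1/h_0$ for those which in addition do not use $\nu$, such as penalized least squares. We also find the price of approaching the first constant. For a family of $M$ bounded functions, exceeding it by $\varepsilon\in[0,1]$ leaves an optimal remainder of order
$$\min\Big\{1,\ \frac{\ln(1+M\varepsilon)}{n\varepsilon},\ \sqrt{\frac{\ln(1+M^2/n)}{n}}\Big\}.$$
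At the best constant, the rate of convex aggregation therefore replaces the usual rate $\ln(M)/n$.

**Mathematics Subject Classification.** 62G08, 62C20.

*Keywords and phrases:* Nonparametric regression, model selection, oracle inequalities, aggregation, covariate shift, Kantorovich constant.

## Introduction

Suppose that we observe
$$Y_i=s(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are independent, with values in a measurable space $\mathcal A$ and distributions $\mu_i$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ known, and are independent of the design. The loss is measured in $\mathbb L^2(\nu)$ for a reference probability $\nu$. The average $\mu=n^{-1}\sum_i\mu_i$ is unknown, and we only assume that
$$h_0\le h=\frac{d\mu}{d\nu}\le h_1,\qquad\text{where }0<h_0<1<h_1<\infty.\tag{2}$$

This is the Gaussian case of the framework of Baraud [2]. Given linear spaces $S_m$ of dimensions $D_m$, called models, he showed that a truncated penalized least-squares estimator satisfies
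$$\mathbb E\|s-\tilde s\|_\nu^2\le\inf_m\big[K\,d_\nu^2(s,S_m)+R_m\big],\qquad d_\nu(s,S)=\inf_{t\in S}\|s-t\|_\nu .\tag{3}$$
The remainder $R_m$ is of order $D_m/n$ for collections of moderate size, and $s$ need not be bounded (see Birgé [4] for the difficulties raised by unbounded functions). The leading constant $K$ depends on $h_0$ and $h_1$ in an unspecified way. Moreover, although $\nu$ is assumed known in [2], it only serves to discard estimates of huge norm.

This suggests a question. *How small can $K$ be if the remainder is to vanish as $n$ grows, uniformly in the design and in $s$ bounded by 1? Does it help to know $\nu$?*

To state the answer, set
$$\bar h=\frac{h_0+h_1}{2},\qquad \rho=\frac{h_1-h_0}{h_1+h_0},\qquad \kappa=\frac{h_1}{h_0}.$$
Estimators may be randomized. A *selector* is an estimator with values in $\bigcup_mS_m$, and an estimator is *blind* if it does not depend on $\nu$. The infimum of the possible constants $K$ is as follows.

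| Procedures | Best constant | Value for $\kappa=2$ |
|---|---|---|
| all estimators, blind or not | $K_1=1/(1-\rho^2)=(h_0+h_1)^2/(4h_0h_1)$ | $9/8$ |
| selectors | $K_2=1/(1-\rho)=(h_0+h_1)/(2h_0)$ | $3/2$ |
| blind selectors | $K_3=(1+\rho)/(1-\rho)=h_1/h_0$ | $2$ |

Thus the knowledge of $\nu$ improves the constant of selectors, but not that of general estimators. Penalized least squares is optimal only among blind selectors, and loses a factor close to 4 when $\kappa$ is large.

We then ask what it costs to approach $K_1$. Even for two nested models, (3) cannot hold with $K=K_1$ and $R_m$ of order $D_m/n$. When the models are replaced by $M$ bounded functions, we find the order of the optimal remainder for all $n$, all $M$ and all $K$ within distance 1 of $K_1$. For $\mu=\nu$, Tsybakov [18] showed that competing with $M$ functions and competing with their convex hull have different optimal rates, both with leading constant 1. Under (2), these two rates turn out to be the endpoints of a single curve, describing the first problem alone.

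Let us place these results in the literature. Oracle inequalities with leading constant 1 in $\mathbb L^2(\mu)$, such as that of Lecué and Rigollet [10], yield the constant $K_3$ by comparison of norms. We know of no better constant for model selection under (2) alone. The number $K_1$ is the Kantorovich constant. That it bounds the loss of the $\mu$-projection onto a *single* linear space is classical, and amounts to Wielandt's inequality (Horn and Johnson [8], Sect. 7.4).

The situation $\mu\ne\nu$ is now called covariate shift. A known density $h$ can be removed by reweighting (Shimodaira [16]). Other works treat well-specified models (Ma, Pathak and Wainwright [12]) or correct the shift through an auxiliary class of functions (Yamamoto and Wainwright [19]). Closest to our question, Amortila, Cao and Krishnamurthy [1] showed that least squares amplifies a misspecification measured in *sup-norm* by the density ratio, and that this can be avoided. For the $\mathbb L^2(\nu)$-distance in (3), we show that amplification is unavoidable and compute it. In density estimation with total variation loss, a gap between the best constants of selectors and of general estimators was found by Bousquet, Kane and Moran [5].

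Our estimators are variants of the $Q$-aggregation of Rigollet [14] and Dai, Rigollet and Zhang [7]. We optimize the mixed functions along with their weights, and obtain the three constants from three choices of the variance term. Our lower bounds hide a correlation between $h$ and $s$ at a scale finer than the sample, an idea found in Robins and Ritov [15] and Ben-David and Urner [3].

Section 1 gives the upper bounds and Section 2 shows that their constants are optimal. Section 3 describes the trade-off between constant and remainder. The remaining proofs occupy Sections 4 and 5. The letters $c,C$ stand for positive numbers depending only on $h_0,h_1,\sigma$, not necessarily the same at each occurrence.

## 1. Presentation of the results

### 1.1. The assumptions

We write $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and use the same notation for the vectors $Y$ and $\xi$. Besides (2), we need one condition on the models.

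$(\mathrm H_{\rm Mod})$: The collection $\{S_m,\ m\in\mathcal M_n\}$ is finite, and $D_m\ge1$ for all $m$. The models lie in a finite-dimensional space $\mathcal S_n$ such that
$$\|t\|_\infty^2=\sup_{x\in\mathcal A}t^2(x)\le\Phi_n\|t\|_\nu^2\qquad\text{for all }t\in\mathcal S_n.$$

This is the weaker of the two structural conditions of [2]. For trigonometric polynomials, wavelets, or piecewise polynomials on regular grids of $[0,1]$, the number $\Phi_n$ is of order $\dim\mathcal S_n$. Given weights $L_m\ge0$ and a number $\theta>0$, we set
$$\Sigma_n=\sum_m\exp(-L_mD_m),\qquad \mathrm{pen}(m)=\frac{4\sigma^2(1+L_m)D_m}{\theta n}.$$

### 1.2. Three inequalities

The constants come from the following elementary lemma. Define three quadratic forms and three numbers by
$$\bar Q_1=0,\quad \bar Q_2=h_0\|\cdot\|_\nu^2,\quad \bar Q_3=\|\cdot\|_\mu^2,\qquad c_1=\bar h(1-\rho^2),\quad c_2=c_3=h_0.$$
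Note that $c_k\ge h_0$ for each $k$.

**Lemma 1.1.** *Under (2), for $k=1,2,3$ and all $s,t,u\in\mathbb L^2(\nu)$,*
$$c_k\big(\|s-u\|_\nu^2-K_k\|s-t\|_\nu^2\big)\le2\langle s-u,t-u\rangle_\mu-\bar Q_k(t-u).$$

*Proof.* Put $a=s-u$, $g=t-u$ and $b=a-g=s-t$. We have $c_1K_1=c_2K_2=\bar h$ and $c_3K_3=h_1$. For $k=1,2,3$ respectively, the right-hand side minus the left-hand side is the $\nu$-integral of
$$\bar h(\rho^2a^2+g^2)+2(h-\bar h)ag,\qquad \rho\bar h(a^2+g^2)+2(h-\bar h)ag,\qquad (h-h_0)a^2+(h_1-h)b^2.$$
These functions are nonnegative because $|h-\bar h|\le\rho\bar h$. □

To approach $K_1$, it therefore suffices to make $\langle s-u,t-u\rangle_\mu$ nearly nonpositive for every $t$ in every model. An ordinary oracle inequality only bounds this product by about $\|t-u\|_\mu^2/2$, which leads to $K_3$.

### 1.3. The main theorem

A *mixture* $\pi$ consists of probability weights $\pi_m$ and functions $t_m\in S_m$, $m\in\mathcal M_n$. Its mean and its variance for a nonnegative quadratic form $Q$ are
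$$u_\pi=\sum_m\pi_mt_m,\qquad V_Q(\pi)=\sum_m\pi_mQ(t_m-u_\pi).$$
We write $V_n$ and $V_\mu$ when $Q$ is $\|\cdot\|_n^2$ or $\|\cdot\|_\mu^2$. For every $t$,
$$\sum_m\pi_mQ(t_m-t)=Q(u_\pi-t)+V_Q(\pi).\tag{4}$$

Let $Q_1=0$, $Q_2=h_0\|\cdot\|_\nu^2$ and $Q_3=\|\cdot\|_n^2$. For $k=1,2,3$, let $\hat\pi=(\hat\pi_m,\hat t_m)_m$ be a measurable minimizer of
$$\|Y-u_\pi\|_n^2+V_{Q_k}(\pi)+\theta V_n(\pi)+\sum_m\pi_m\,\mathrm{pen}(m).\tag{5}$$

- For $k=1$, set $\hat s_1=u_{\hat\pi}$.
- For $k=2$, draw $\hat m$ with probabilities $\hat\pi_m$ and set $\hat s_2=\hat t_{\hat m}$.
- For $k=3$, by (4) the criterion equals $\sum_m\pi_m[\|Y-t_m\|_n^2+\mathrm{pen}(m)]+\theta V_n(\pi)$. We take for $\hat\pi$ the point mass at the penalized least-squares estimator, and call this estimator $\hat s_3$.

A minimizer exists whenever $\|\cdot\|_n$ is a norm on $\mathcal S_n$. Indeed, $\sum_m\pi_m\|t_m\|_n^2$ is bounded along a minimizing sequence. Along a subsequence the weights converge, the $t_m$ with positive limiting weight converge, and $\pi_mt_m\to0$ for the others. Dropping the latter does not increase the limit of (5).

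Finally, in the spirit of [2], we put $\tilde s_k=\hat s_k$ if $\|\cdot\|_n$ is a norm on $\mathcal S_n$ and $\|\hat s_k\|_\infty\le2n^2$. Otherwise we put $\tilde s_k=0$.

**Theorem 1.1.** *Assume (2) and $(\mathrm H_{\rm Mod})$. Let $n\ge2$, $0<\theta\le1/(32\kappa)$ and $\Phi_n\le h_0\theta^2n/(18\ln n)$. For $k=1,2,3$ and every $s$ with $\|s\|_\nu\le n$,*
$$\mathbb E\|s-\tilde s_k\|_\nu^2\le\inf_{m\in\mathcal M_n}\Big[(1+66\kappa\theta)K_k\,d_\nu^2(s,S_m)+\frac{8\sigma^2}{h_0\theta}\,\frac{(1+L_m)D_m+\Sigma_n}{n}\Big]+\frac{18}{n}.$$

Once $\theta$ is chosen, $\tilde s_1$ and $\tilde s_3$ use none of $\nu,h_0,h_1$. Their bounds hold at once for all reference measures satisfying the assumptions. The selector $\tilde s_2$ uses $\nu$ and $h_0$. For $k=1$, the criterion is convex in the variables $(\pi_m,\pi_mt_m)$.

We have not optimized the numerical constants. The factor $1/\theta$ in the remainder, however, cannot be improved in general (Section 3).

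## 2. Optimality of the constants

In this section and the next, $\mathcal A=[0,1]$ and $\nu$ is the Lebesgue measure, unless stated otherwise. All the lower bounds use i.i.d. designs.

### 2.1. A family of designs

Let $I=[0,w]$ with
$$0<w\le w_0=\frac{\min(1-h_0,\ h_1-1)}{h_1-h_0}.$$
Any function from $I$ to $[h_0,h_1]$ extends, by a constant outside $I$, to a probability density satisfying (2). A *sign function* is a function $f$ which vanishes outside $I$ and, for some $J$, is constant and equal to $\pm1$ on each of the $2^J$ equal subintervals of $I$.

Fix $r\in(0,1]$, $\alpha\in[\rho,1)$ and $s_0\in\{0,\mathbb 1_{I^c}\}$. For a sign function $f$, let $\mathcal P_f$ be the set of pairs $(s,\mu)$ satisfying (2) and
$$s=s_0\text{ outside }I,\qquad |s|=r\text{ on }I,\qquad\langle s,f\rangle_\nu=r\alpha w.$$

We compare these pairs with a simpler experiment. Under the law $P_0$, the variable $X$ has density $\bar h(1-\rho\alpha)$ on $I$ and a constant density outside. Given $X$, the variable $Y$ is the sum of a $\mathcal N(0,\sigma^2)$ error and of $s_0(X)$ if $X\notin I$, or of an independent symmetric variable $\pm r$ if $X\in I$. Define $P_f$ by
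$$\frac{dP_f}{dP_0}(x,y)=1+\tau f(x)T(y),\qquad \tau=\frac{\alpha-\rho}{1-\rho\alpha},\qquad T(y)=\tanh(ry/\sigma^2),\tag{6}$$
and write $\mathbb E_f$ for the expectation under $P_f^{\otimes n}$. When $\alpha=\rho$, this law does not depend on $f$.

**Lemma 2.1.** *For every estimator $\tilde s$ and every sign function $f$,*
$$\sup_{(s,\mu)\in\mathcal P_f}\mathbb E\|s-\tilde s\|_\nu^2\ \ge\ wr^2(1-\alpha^2)+\mathbb E_f\|\tilde s-s_0-r\alpha f\|_\nu^2.$$

*Proof.* Cut $I$ into $2^J$ equal cells on which $f$ is constant. In each cell, seen as a circle, place an arc of relative length $(1+\alpha)/2$, uniformly and independently. Put $(s,h)=(rf,h_0)$ on the arcs and $(s,h)=(-rf,h_1)$ on the rest of $I$. Outside $I$, put $s=s_0$ and take $h$ constant. This defines a random element of $\mathcal P_f$.

Let $\phi$ be the density of the errors. For $x\in I$, the average of $h(x)\phi(y-s(x))$ over the arcs is
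$$\frac{\bar h}{2}\sum_{z=\pm1}\big[1-\rho\alpha+(\alpha-\rho)zf(x)\big]\phi(y-rz).$$
This is the density of $P_f$, and the two densities also agree outside $I$. Moreover, $s(x)$ has mean $s_0(x)+r\alpha f(x)$ and variance $r^2(1-\alpha^2)\mathbb 1_I(x)$.

Let $E_J$ be the set of samples with at most one design point in each cell. Let $G_J$ be the complement in $[0,1]$ of the cells containing a design point. For a fixed sample in $E_J$ and $x\in G_J$, the value $s(x)$ and the $n$ factors of the likelihood are independent functions of the arcs. By Fubini's theorem, the average risk is at least
$$\mathbb E_f\Big[\mathbb 1_{E_J}\int_{G_J}\big\{(\tilde s-s_0-r\alpha f)^2+r^2(1-\alpha^2)\mathbb 1_I\big\}\,d\nu\Big].$$
Let $J\to\infty$ and apply monotone convergence. □

We shall mostly take $s_0=0$. Then $\|s-r\alpha f\|_\nu^2=wr^2(1-\alpha^2)$ on $\mathcal P_f$. Hence, if the risk of $\tilde s$ is at most $K\|s-r\alpha f\|_\nu^2+R$ on $\mathcal P_f$, Lemma 2.1 gives
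$$R\ \ge\ wr^2\eta+\mathbb E_f\big[\|\tilde s\|_\nu^2-2r\alpha\langle\tilde s,f\rangle_\nu\big],\qquad\text{where }\eta=1-K(1-\alpha^2).\tag{7}$$

When $K=K_1+\varepsilon$ with $\varepsilon\in[0,1]$, we may prescribe $\eta\in[\varepsilon/2,1/2]$ and solve for $\alpha$. Then $\alpha^2-\rho^2=(\varepsilon+K_1\eta)/(K_1K)\le3\eta$ and $1-\alpha^2\ge1/(2K)$. Consequently
$$0\le\alpha-\rho\le C\eta,\qquad\frac{\tau^2}{1-\tau^2}=\frac{(\alpha-\rho)^2}{(1-\rho^2)(1-\alpha^2)}\le C\eta^2.\tag{8}$$

### 2.2. The three lower bounds

**Theorem 2.1.** *Let $k\in\{1,2,3\}$ and $0\le K<K_k$. There exist $\delta>0$ and finitely many one-dimensional models, spanned by step functions, such that for every $n$,*
$$\inf_{\tilde s}\ \sup\Big\{\mathbb E\|s-\tilde s\|_\nu^2-K\min_md_\nu^2(s,S_m)\Big\}\ge\delta.$$
*The supremum is over the functions $s$ bounded by 1 and the designs satisfying (2). The infimum is over all estimators if $k=1$, and over all selectors if $k=2$. If $k=3$, the infimum is over blind selectors and the supremum also runs over a finite set of reference probabilities $\nu$.*

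These collections do not depend on $n$, so Theorem 1.1 applies to them for any small fixed $\theta$ once $n$ is large. The two theorems together establish the table of the Introduction.

*Proof.* *Case $k=1$.* Take the single model $\mathbb R\mathbb 1_I$, with $w=w_0$, $r=1$, $\alpha=\rho$ and $s_0=0$. The functions $f=\pm\mathbb 1_I$ give the same law $P_f$. Averaging (7) over them shows that any remainder $R$ satisfies
$$R\ge w_0(1-K/K_1).\tag{9}$$

*Case $k=2$.* Take $r=1$, $\alpha=\rho$, $s_0=\mathbb 1_{I^c}$, and the two lines spanned by the unit vectors $s_0+f$, $f=\pm\mathbb 1_I$. On $\mathcal P_f$,
$$\min_md_\nu^2(s,S_m)\le\|s-s_0-f\|_\nu^2=2w(1-\rho).$$
If $t=\lambda(s_0\pm\mathbb 1_I)$, the average of $w(1-\rho^2)+\|t-s_0-\rho f\|_\nu^2$ over the two values of $f$ equals
$$1+\lambda^2-2\lambda(1-w)\ge2w-w^2.$$
Since $P_f$ does not depend on $f$, Lemma 2.1 gives the result with $\delta=2w(1-w/2-K/K_2)$. This is positive for small $w$.

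*Case $k=3$.* Let $\mu$ be the Lebesgue measure and $s=1$. Take disjoint intervals $I_1,\dots,I_M$ of length $\lambda$, and let $S_j=\mathbb R(1-\mathbb 1_{I_j})$. Let $\nu_j$ be the probability with density $1/h_1$ on $I_j$, density $1/h_0$ on the other intervals, and constant density elsewhere. For small $\lambda$, each $\nu_j$ satisfies (2), and $d_{\nu_j}^2(s,S_j)=\lambda/h_1$.

A blind selector vanishes on some $I_{\hat\jmath}$, and the law of $\hat\jmath$ does not depend on the reference measure. Choose $j$ with $\mathbb P(\hat\jmath=j)\le1/M$. The risk for $\nu_j$ is then at least $(1-1/M)\lambda/h_0$. It remains to take $M$ such that $(1-1/M)K_3>K$. □

### 2.3. Nested models

The next result shows that the constant $K_1$ itself is incompatible with adaptation, even in the simplest situation.

**Theorem 2.2.** *Let $D\ge2$ be a power of 2. There exist models $S_1\subset S_2$, of dimensions $1$ and $D$, with the following property for every $n$. If an estimator satisfies (3) with $K=K_1$, for all $s$ bounded by 1 and all designs satisfying (2), then*
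$$R_1\ge c\,D/n\qquad\text{or}\qquad R_2\ge c/\sqrt n.$$

Taking first $D$ and then $n$ large rules out $R_m=C'D_m/n$, whatever the constant $C'$.

*Proof.* Take $w=w_0$, $r=1$ and $s_0=0$. Let $S_1=\mathbb R\mathbb 1_I$, and let $S_2$ be spanned by the indicators of the $D$ equal subintervals of $I$. Denote by $P_*$ the law (6) for $\alpha=\rho$. Averaging (7) over $f=\pm\mathbb 1_I$ gives $\mathbb E_*\|\tilde s\|_\nu^2\le R_1$.

Now choose $\alpha$ so that $\eta=1/(2\sqrt n)$. Then $dP_f/dP_*=l(x)(1+\tau f(x)T(y))$, where $l$ is the ratio of the two densities of $X$. The function $l$ is constant on $I$ and on $I^c$, and $|l-1|\le C\eta$ by (8). Let $Z_f=dP_f^{\otimes n}/dP_*^{\otimes n}$. Under $P_*$, given $X\in I$, the variable $T(Y)$ is symmetric and independent of $X$. Therefore
$$\mathbb E_*[Z_fZ_{f'}]=(1+\gamma_0+\gamma_1U)^n,\qquad U=\langle f,f'\rangle_\nu/w,$$
where $\gamma_0,\gamma_1\in[0,C/n]$ do not depend on $f,f'$.

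Write $\mathrm{av}$ for the average over independent uniform choices of the sign functions $f,f'\in S_2$. We have $|U|\le1$, $\mathrm{av}\,U=0$ and $\mathrm{av}\,U^2=1/D$. The mean value theorem yields
$$\mathbb E_*\|\mathrm{av}(Z_ff)\|_\nu^2=w\,\mathrm{av}\big[U(1+\gamma_0+\gamma_1U)^n\big]\le\frac{n\gamma_1(1+\gamma_0+\gamma_1)^{n-1}}{D}\le\frac CD.$$
Averaging (7) and using the Cauchy–Schwarz inequality, we obtain
$$R_2\ge w_0\eta-2\alpha\,\mathbb E_*\langle\tilde s,\mathrm{av}(Z_ff)\rangle_\nu\ge\frac{w_0}{2\sqrt n}-C\sqrt{R_1/D}.$$
This implies the stated alternative. □

## 3. The aggregation framework

### 3.1. The problem and the estimator

We now replace the models by functions $t_1,\dots,t_M$. The optimal remainder associated with a leading constant $K$ is
$$\mathcal R_{n,M}(K)=\sup_{t_1,\dots,t_M}\ \inf_{\tilde s}\ \sup_{s,\mu_1,\dots,\mu_n}\Big\{\mathbb E\|s-\tilde s\|_\nu^2-K\min_j\|s-t_j\|_\nu^2\Big\},$$
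where $s$ and the $t_j$ are bounded by 1 and the design satisfies (2). Set
$$H(\varepsilon)=\frac{\ln(1+M\varepsilon)}{\varepsilon},\qquad H(0)=M.$$
The function $H$ is decreasing, and $\varepsilon H(\varepsilon)$ is increasing.

A mixture is now a probability vector $\pi$, with mean $u_\pi=\sum_j\pi_jt_j$. Let $\hat\pi$ minimize $\|Y-u_\pi\|_n^2+\theta V_n(\pi)$, and put $\hat u=u_{\hat\pi}$. This is $Q$-aggregation with parameter $\theta$. We need the following bound, which is uniform down to $\theta=0$ and is proved in Section 5.

**Proposition 3.1.** *Let $s,t_1,\dots,t_M$ be functions bounded by 1 on an arbitrary space $\mathcal A$, and let $\theta\in[0,1/2]$. For every $j$,*
$$2\,\mathbb E\langle s-\hat u,t_j-\hat u\rangle_\mu\le\theta\,\mathbb E\|t_j-\hat u\|_\mu^2+C\,H(\theta)/n.$$

### 3.2. The optimal remainder

**Theorem 3.1.** *Let*
$$\psi_{n,M}(\varepsilon)=\min\Big\{1,\ \frac{H(\varepsilon)}{n},\ \sqrt{\frac{\ln(1+M^2/n)}{n}}\Big\}.$$
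*For all $n\ge1$, $M\ge2$ and $\varepsilon\in[0,1]$,*
$$c\,\psi_{n,M}(\varepsilon)\le\mathcal R_{n,M}(K_1+\varepsilon)\le C\,\psi_{n,M}(\varepsilon),$$
$$c\,\big[\varepsilon+\psi_{n,M}(0)\big]\le\mathcal R_{n,M}(K_1-\varepsilon)\le C\,\big[\varepsilon+\psi_{n,M}(0)\big].$$
*The upper bounds hold on every probability space $(\mathcal A,\nu)$ and are achieved by blind estimators.*

For $\varepsilon$ of order 1 we recover the rate $\min\{1,\ln(M)/n\}$ of model selection aggregation. For $\varepsilon=0$ the rate is $M/n$ if $M\le\sqrt n$, and $\min\{1,\sqrt{\ln(1+M/\sqrt n)/n}\}$ otherwise. This is the rate of convex aggregation [18], and it appears however small the fixed number $\rho>0$ is.

*Proof.* Let $\eta_*>0$ solve $H(\eta_*)=n\eta_*$, and put $x=n\eta_*^2$. Then $M^2/n=(\mathrm e^x-1)^2/x$. Since $x\le\mathrm e^x-1\le x\mathrm e^x$, we get $x\le\ln(1+M^2/n)\le2x$. We may therefore replace $\psi_{n,M}(\varepsilon)$ by $\min\{1,H(\varepsilon)/n,\eta_*\}$.

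**Upper bound at $K_1+\varepsilon$.** Take $\theta=\varepsilon/(8\kappa K_1)$. We have $\|t_j-\hat u\|_\mu^2\le2h_1(\|s-\hat u\|_\nu^2+\|s-t_j\|_\nu^2)$. Lemma 1.1 and Proposition 3.1 thus give
$$(1-2\kappa\theta)\,\mathbb E\|s-\hat u\|_\nu^2\le(K_1+2\kappa\theta)\|s-t_j\|_\nu^2+CH(\theta)/n.$$
Here $(K_1+2\kappa\theta)/(1-2\kappa\theta)\le K_1(1+8\kappa\theta)=K_1+\varepsilon$ and $H(\theta)\le CH(\varepsilon)$. Hence $\mathcal R_{n,M}(K_1+\varepsilon)\le CH(\varepsilon)/n$. The zero estimator gives the bound 1. Since $\|s-t_j\|_\nu^2\le4$, we also have
$$\mathcal R_{n,M}(K')\le\mathcal R_{n,M}(K)\le\mathcal R_{n,M}(K')+4(K'-K)\qquad\text{for }K\le K'.\tag{10}$$
In the remaining case $\varepsilon\le\eta_*\le1$, the choice $K'=K_1+\eta_*$ gives the bound $C\eta_*$.

**Lower bound at $K_1+\varepsilon$.** Take $w=w_0$ and $s_0=0$, and choose $\alpha$ so that
$$\eta=\tfrac12\min\{1,\max(\varepsilon,\eta_*)\}.$$
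Let $p=\lfloor M/2\rfloor$, and let $f_1,\dots,f_p$ be orthogonal sign functions, for instance the Rademacher functions of $I$. Put $\mathcal F=\{\pm f_1,\dots,\pm f_p\}$. We use the functions $r\alpha f$, $f\in\mathcal F$, repeating one of them if $M$ is odd.

Let $Z_f=dP_f^{\otimes n}/dP_0^{\otimes n}$, and let $\bar Z$ be the average of $Z_f$ over $\mathcal F$. Average (7) over $\mathcal F$ and minimize the integrand with respect to $\tilde s$. By orthogonality,
$$\mathcal R_{n,M}(K_1+\varepsilon)\ge wr^2\Big[\eta-\frac1{4p^2}\sum_{j=1}^p\mathbb E_0\frac{(Z_{f_j}-Z_{-f_j})^2}{\bar Z}\Big].\tag{11}$$
For $f,f',g\in\mathcal F$, formula (6) and the symmetry of $T(Y)$ give
$$\mathbb E_0\frac{Z_fZ_{f'}}{Z_g}=\Big(1+\frac\gamma w\langle f-g,f'-g\rangle_\nu\Big)^n,\qquad\gamma=\mathbb E_0\Big[\mathbb 1_I(X)\frac{\tau^2T^2(Y)}{1-\tau^2T^2(Y)}\Big].$$
By (8) and $|T(y)|\le\min(1,r|y|/\sigma^2)$, we have $4\gamma\le C_0r^2\eta^2$ for some $C_0=C_0(h_0,h_1,\sigma)$. Moreover, $\langle f-g,-f-g\rangle_\nu=0$ and $\|f-g\|_\nu^2+\|f+g\|_\nu^2=4w$. It follows that
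$$\mathbb E_0\frac{(Z_f-Z_{-f})^2}{Z_g}=\Big(1+\frac\gamma w\|f-g\|_\nu^2\Big)^n+\Big(1+\frac\gamma w\|f+g\|_\nu^2\Big)^n-2\le\exp(4n\gamma)-1.$$
By convexity, $1/\bar Z$ is at most the average of the $1/Z_g$. As $4p\ge M$, the bracket in (11) is at least
$$\eta-\frac{\exp(C_0nr^2\eta^2)-1}{M}.$$
Choose $r^2=\min\{1,\ln(1+M\eta)/(2C_0n\eta^2)\}$. The bracket is then at least $\eta-(\sqrt{1+M\eta}-1)/M\ge\eta/2$. Therefore
$$\mathcal R_{n,M}(K_1+\varepsilon)\ge c\min\{\eta,H(\eta)/n\}\ge\frac c2\min\{1,\eta_*,H(\varepsilon)/n\}.$$

**Bounds at $K_1-\varepsilon$.** The proof of (9) only uses the two functions $\pm\rho\mathbb 1_I$, so $\mathcal R_{n,M}(K_1-\varepsilon)\ge w_0\varepsilon/K_1$. The rest follows from (10) with $K'=K_1$. □

The lower bound also applies to the linear models $\mathbb Rf_j$, which satisfy $(\mathrm H_{\rm Mod})$ with $\Phi_n=p/w_0$. For $M\ge\varepsilon^{-2}$ and large $n$, it shows that the constant $K_1+\varepsilon$ forces a remainder of order $\ln(M)/(n\varepsilon)$. Theorem 1.1 gives this order with $L_m=\ln M$, so its factor $1/\theta$ is necessary.

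## 4. Proof of Theorem 1.1

Fix $k$, a model $m$ and a function $t\in S_m$. Write $u=u_{\hat\pi}$, $g=t-u$ and $b=s-t$. Define
$$\Omega=\Big\{\big|\|f\|_n^2-\|f\|_\mu^2\big|\le\theta\|f\|_\mu^2\ \text{ for all }f\in\mathcal S_n\Big\},\qquad W=\sup_{f\in\mathcal S_n,\ \|f\|_\mu\le1}\big|\langle b,f\rangle_n-\langle b,f\rangle_\mu\big|.$$
We use two propositions, established in Section 5. The first handles the errors and the second the design.

**Proposition 4.1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le4\sigma^2\Sigma_n/(\theta n)$ such that, on $\Omega$,*
$$2\langle s-u,g\rangle_n-Q_k(g)+V_{Q_k}(\hat\pi)\le2\theta\|g\|_n^2+\mathrm{pen}(m)+\Xi.$$

**Proposition 4.2.** *We have $\mathbb P(\Omega^c)\le2n^{-5}$ and $\mathbb EW^2\le\theta^2\|b\|_\mu^2$.*

**The loss on $\Omega$.** Since $s-u=b+g$ and $g\in\mathcal S_n$,
$$2\langle s-u,g\rangle_\mu-2\langle s-u,g\rangle_n\le2W\|g\|_\mu+2\theta\|g\|_\mu^2\le3\theta\|g\|_\mu^2+W^2/\theta.$$
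We also have $Q_k(g)\le\bar Q_k(g)+\theta\|g\|_\mu^2$ and $\|g\|_n^2\le2\|g\|_\mu^2$. Proposition 4.1 therefore gives
$$2\langle s-u,g\rangle_\mu-\bar Q_k(g)+V_{Q_k}(\hat\pi)\le8\theta\|g\|_\mu^2+W^2/\theta+\mathrm{pen}(m)+\Xi.\tag{12}$$

Let $\ell$ be the conditional expectation of $\|s-\hat s_k\|_\nu^2$ given the data. In all three cases,
$$\ell=\|s-u\|_\nu^2+V_{Q_k}(\hat\pi)/c_k.$$
Indeed, the last term vanishes for $k=1,3$, and for $k=2$ this is (4). By Lemma 1.1, the left-hand side of (12) is at least $c_k(\ell-K_k\|b\|_\nu^2)$. Using $c_k\ge h_0$ and $\|g\|_\mu^2\le2h_1(\ell+\|b\|_\nu^2)$, we obtain
$$(1-16\kappa\theta)\,\ell\le(K_k+16\kappa\theta)\|b\|_\nu^2+h_0^{-1}\big(W^2/\theta+\mathrm{pen}(m)+\Xi\big).$$
Now $(1-16\kappa\theta)^{-1}\le1+32\kappa\theta\le2$ and $\mathbb EW^2\le\theta^2h_1\|b\|_\nu^2$. Since $K_k\ge1$, it follows that
$$\mathbb E[\ell\,\mathbb 1_\Omega]\le(1+66\kappa\theta)K_k\|b\|_\nu^2+\frac2{h_0}\Big(\mathrm{pen}(m)+\frac{4\sigma^2\Sigma_n}{\theta n}\Big).\tag{13}$$

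**The truncation.** The assumptions imply $\Phi_n\le n$. If $\|\hat s_k\|_\infty>2n^2$, then $\|\hat s_k\|_\nu\ge2n\ge2\|s\|_\nu$, so replacing $\hat s_k$ by 0 does not increase the loss. Moreover, we always have $\|s-\tilde s_k\|_\nu^2\le9n^4$. Hence $\Omega^c$ contributes at most $18/n$ to the risk. Adding this to (13) and minimizing over $m$ and $t$ proves the theorem. □

## 5. Proofs of Propositions 4.1, 4.2 and 3.1

### 5.1. Proof of Proposition 4.1

Multiply the weights of $\hat\pi$ by $1-\lambda$ and add the atom $t\in S_m$ with weight $\lambda$. The mean becomes $u+\lambda g$, and each variance $V_Q$ becomes $(1-\lambda)V_Q(\hat\pi)+\lambda(1-\lambda)Q(g)$. Merging the two atoms of $S_m$ into their barycenter produces a mixture with the same mean and penalty and no larger variances. The derivative of (5) at $\lambda=0$ is therefore nonnegative:
$$2\langle Y-u,g\rangle_n-Q_k(g)+V_{Q_k}(\hat\pi)\le\theta\big(\|g\|_n^2-V_n(\hat\pi)\big)+\mathrm{pen}(m)-\sum_{m'}\hat\pi_{m'}\mathrm{pen}(m').\tag{14}$$

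Let $\Pi_{m'}$ be the orthogonal projector of $\mathbb R^n$ onto the vectors of values at the design points of the functions of $S_{m'}+\mathbb Rt$. Set
$$\Xi=\max_{m'}\big(\theta^{-1}\|\Pi_{m'}\xi\|_n^2-\mathrm{pen}(m')\big)_+ .$$
For every $m'$, we have $2\langle\xi,\hat t_{m'}-t\rangle_n\le\theta\|\hat t_{m'}-t\|_n^2+\mathrm{pen}(m')+\Xi$. Averaging with the weights $\hat\pi_{m'}$ and using (4), we get
$$-2\langle\xi,g\rangle_n\le\theta\big(\|g\|_n^2+V_n(\hat\pi)\big)+\sum_{m'}\hat\pi_{m'}\mathrm{pen}(m')+\Xi.$$
Adding this to (14) gives the announced inequality.

Given the design, $\chi_{m'}=n\|\Pi_{m'}\xi\|_n^2/\sigma^2$ is a chi-square variable with at most $D_{m'}+1\le2D_{m'}$ degrees of freedom. Thus $\mathbb E\exp(\chi_{m'}/4)\le\exp(D_{m'})$. Since $x_+\le\exp(x)$,
$$\mathbb E\,\Xi\le\frac{4\sigma^2}{\theta n}\sum_{m'}\mathbb E\exp\big(\chi_{m'}/4-(1+L_{m'})D_{m'}\big)\le\frac{4\sigma^2\Sigma_n}{\theta n}.\qquad\square$$

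### 5.2. Proof of Proposition 4.2

For the first bound we argue as Cohen, Davenport and Leviatan [6]. The matrix Chernoff inequality (Tropp [17], Th. 1.1) has the following consequence. Consider independent positive semidefinite $N\times N$ matrices, of norm at most $B$, whose expectations sum to the identity. For $\theta\le1$, their sum differs from the identity by more than $\theta$ in operator norm with probability at most $2N\exp(-\theta^2/(3B))$.

Let $\varphi=(\varphi_1,\dots,\varphi_N)'$ be an orthonormal basis of $\mathcal S_n$ in $\mathbb L^2(\mu)$. By $(\mathrm H_{\rm Mod})$ and (2), we have $\sum_j\varphi_j^2\le\Phi_n/h_0$ everywhere. In particular $N\le\Phi_n/h_0\le n$. Apply the inequality to the matrices $n^{-1}\varphi(X_i)\varphi(X_i)'$, with
$$B=\frac{\Phi_n}{h_0n}\le\frac{\theta^2}{18\ln n}.$$
This gives $\mathbb P(\Omega^c)\le2n^{-5}$. Finally, by independence,
$$\mathbb EW^2=\sum_j\mathrm{Var}\,\langle b,\varphi_j\rangle_n\le\frac1n\int b^2\sum_j\varphi_j^2\,d\mu\le B\|b\|_\mu^2\le\theta^2\|b\|_\mu^2.\qquad\square$$

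### 5.3. Proof of Proposition 3.1

We localize the empirical process around the population minimizer of the criterion, rather than around $t_j$. The tools are offset Rademacher averages, as in Liang, Rakhlin and Sridharan [11], and Maurey's sampling argument, which Lecué [9] used for convex aggregation.

Let $P_n$ be the empirical measure of the pairs $(X_i,Y_i)$ and $P=\mathbb EP_n$. Put $v_\pi=\sum_j\pi_j(t_j-u_\pi)^2$, so that $P_nv_\pi=V_n(\pi)$ and $Pv_\pi=V_\mu(\pi)$. Let $\pi^*$ minimize
$$F(\pi)=\|s-u_\pi\|_\mu^2+\theta V_\mu(\pi)=(1-\theta)\|s-u_\pi\|_\mu^2+\theta\sum_j\pi_j\|s-t_j\|_\mu^2,$$
and write $u^*=u_{\pi^*}$. The second expression of $F$ and the optimality of $\pi^*$ show that
$$F(\pi)-F(\pi^*)\ge\tfrac12\|u_\pi-u^*\|_\mu^2.\tag{15}$$
We set $A=\mathbb E\|\hat u-u^*\|_\mu^2$ and $V=\theta\,\mathbb EV_\mu(\hat\pi)$.

**Lemma 5.1.** *Let $\Psi(x,y,z)$ be $P$-integrable at $z=0$ and Lipschitz in $z\in[-1,1]$, with constant $8+2|y-s(x)|$. Write $\Psi_u(x,y)=\Psi(x,y,u(x))$. Then*
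$$\mathbb E\big[(P-P_n)(\Psi_{\hat u}+\theta v_{\hat\pi})\big]\le A/8+V/4+CH(\theta)/n.$$

*Proof.* Put $N(\pi)=\|u_\pi-u^*\|_\mu^2+\theta V_\mu(\pi)$. Let the $\zeta_i$ be independent symmetric signs, and set
$$\Lambda_i=8+2|\xi_i|,\qquad\Gamma(f)=\frac1n\sum_i\zeta_i\Lambda_if(X_i).$$
We shall use twice the following consequence of Jensen's inequality: if $\lambda>0$ and $\mathbb E\exp(\lambda U_l)\le1$ for $l=1,\dots,L$, then $\mathbb E\max_lU_l\le\lambda^{-1}\ln L$.

**Claim 1.** *We have*
$$\mathbb E\sup_\pi\big[(P-P_n)\Psi_{u_\pi}-N(\pi)/8\big]\le2G,\qquad\text{where }G=\mathbb E\sup_\pi\big[\Gamma(u_\pi-u^*)-N(\pi)/16\big].$$

By symmetrization, which only requires independence, the left-hand side is at most
$$2\,\mathbb E\sup_\pi\Big[\frac1n\sum_i\zeta_i\Psi_{u_\pi}(X_i,Y_i)-N(\pi)/16\Big].$$
The contraction lemma of Meir and Zhang [13] states that, for any real functions $a,g_1,\dots,g_n$ of $\pi$ and any $\Lambda_i$-Lipschitz maps $\Psi_i$,
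$$\mathbb E_\zeta\sup_\pi\Big[a(\pi)+\sum_i\zeta_i\Psi_i(g_i(\pi))\Big]\le\mathbb E_\zeta\sup_\pi\Big[a(\pi)+\sum_i\zeta_i\Lambda_ig_i(\pi)\Big].$$
We apply it conditionally on the data. The claim follows because $\mathbb E\,\Gamma(u^*)=0$.

**Claim 2.** *We have $G\le CH(\theta)/n$.*

Suppose first that $\theta\le1/M$, so that $H(\theta)\ge M\ln2$. Let $(\varphi_l)$ be an orthonormal basis in $\mathbb L^2(\mu)$ of the span of the $t_j$. Maximizing $\Gamma(f)-\|f\|_\mu^2/16$ over this span gives
$$G\le4\sum_l\mathbb E\,\Gamma^2(\varphi_l)\le4M\,\mathbb E[\Lambda_1^2]/n.$$

Suppose now that $\theta>1/M$, and let $q=\lceil1/\theta\rceil\le\min(M,2/\theta)$. Let $\mathcal G$ be the set of averages of $q$ of the functions $t_j$, repetitions being allowed. Then
$$\ln|\mathcal G|\le\ln\binom{M+q-1}{q}\le q\ln(2\mathrm eM/q)\le CH(\theta).$$
The average $g$ of $q$ independent draws from $\pi$ has mean $u_\pi$, and $\|g-u^*\|_\mu^2$ has mean $\|u_\pi-u^*\|_\mu^2+V_\mu(\pi)/q\le N(\pi)$. Hence
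$$G\le\mathbb E\max_{g\in\mathcal G}\big[\Gamma(g-u^*)-\|g-u^*\|_\mu^2/16\big].$$
For $|f|\le2$ and $0<\lambda\le1$, the inequality $\cosh x\le1+x^2\exp|x|$ gives
$$\mathbb E\exp(\lambda n\Gamma(f))\le\exp(C_1\lambda^2n\|f\|_\mu^2),\qquad C_1=\mathbb E[\Lambda_1^2\exp(2\Lambda_1)].$$
With $\lambda=1/(16C_1)$ we obtain $G\le16C_1\ln|\mathcal G|/n$, as required.

**Claim 3.** *We have $\mathbb E\sup_\pi[(P-P_n)v_\pi-Pv_\pi/8]\le16\ln(M)/n$.*

The function $v_\pi$ is a convex combination of the $M^2$ functions $f=(t_j-t_{j'})^2/2$, which take values in $[0,2]$. Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, each of them satisfies
$$\mathbb E\exp\big(\lambda n(P-P_n)f\big)\le\exp(\lambda^2nPf)\qquad\text{for }\lambda>0.$$
The claim follows with $\lambda=1/8$.

Evaluating the suprema of Claims 1 and 3 at $\hat\pi$ proves the lemma, because $\theta\ln M\le H(1)\le H(\theta)$. □

We now apply Lemma 5.1 twice. Take first $\Psi(x,y,z)=(y-z)^2$. Then $P(\Psi_{u_\pi}+\theta v_\pi)=F(\pi)+\sigma^2$, and $\hat\pi$ minimizes the empirical version of this quantity. Together with (15), this gives
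$$A/2\le\mathbb E[F(\hat\pi)]-F(\pi^*)\le A/8+V/4+CH(\theta)/n.$$
In particular,
$$A\le V+CH(\theta)/n.\tag{16}$$

Take next $\Psi(x,y,z)=2(y-z)(t_j(x)-z)-\theta(t_j(x)-z)^2$, which also satisfies the Lipschitz condition. As in (14), differentiating the criterion at $\hat\pi$ in the direction of the point mass at $j$ gives $P_n(\Psi_{\hat u}+\theta v_{\hat\pi})\le0$. Lemma 5.1 and (16) then yield
$$2\,\mathbb E\langle s-\hat u,t_j-\hat u\rangle_\mu-\theta\,\mathbb E\|t_j-\hat u\|_\mu^2+V\le A/8+V/4+CH(\theta)/n\le V+CH(\theta)/n.$$
Subtracting $V$ completes the proof. □
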